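# Accelerated stochastic subset conditional gradient without stored blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic subset conditional gradient method minimizes a smooth convex function over a sum of $n$ compact convex sets. It updates a fraction $\alpha$ of the sets per iteration, stores one vector per set, and has expected error $O(LR^2/(\alpha^2N))$ after $N$ iterations. We give a method that stores $O(1)$ vectors and $O(n)$ scalars and returns an exactly feasible point. With $N$ gradients and $O(\alpha nN+n)$ block oracle calls, its expected error is
$$O\Big(\frac{LR^2}{N^2}+\frac{L\sum_iD_i^2}{\alpha N}\Big),$$
where $D_i$ are the block diameters, $R$ is the diameter of the sum, and $\sum_iD_i^2\le R^2$. We assume that the objective is convex and smooth on the whole Euclidean space and that these constants are known. The result extends to Hölder-smooth and nonsmooth objectives. With importance sampling, the number of oracle calls is optimal in high dimension. For smooth objectives we also give a reshuffled method with the same memory and no parameters to tune.

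**Keywords:** Convex optimization · Frank-Wolfe algorithm · Block-coordinate methods · Traffic assignment

## 1 Introduction

In equilibrium traffic assignment, a Frank-Wolfe step computes a shortest-path tree from each of $n$ origins. The method of [1] visits only $m=\alpha n$ random origins. If $f(x_0)-f^*\le LR^2/\alpha^2$, its main theorem gives
$$\mathbb Ef(x_N)-f^*\le\frac{2LR^2}{\alpha^2(N+2)}.\tag{1}$$

This method is a form of block-coordinate Frank-Wolfe [3], for which sharper $O(1/N)$ bounds are known, including for batches [4, 5] and non-uniform sampling [6]. Cyclic and more general orders are analyzed in [7, 8]. All these methods keep a separate iterate for each block, and [1, 2] present this memory as the price of saving oracle calls. Stochastic dual methods [9] avoid that price, but their averaged flows violate the demand constraints, as noted in [2]. For a related separable problem, [10] recovers primal solutions through a second, block-coordinate stage.

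For a single set, the accelerated number of gradients is attained by conditional gradient sliding [11]. Nonsmooth objectives are treated in [13, 14] and Hölder-smooth ones in [12, 15, 16], so we claim no new exponents for $n=1$. Applied to a sum of sets, these methods visit all $n$ blocks in each linear minimization.

The contributions are the following.

1. One method attains the accelerated number of gradients, the optimal number of block oracle calls in high dimension, and the memory of plain Frank-Wolfe. It returns a feasible point and covers every Hölder exponent $\nu\in[0,1]$ (Theorem 1). We know of no earlier block method with all these properties, even for $\nu=1$.
2. For smooth objectives, a reshuffled Frank-Wolfe method without stored blocks replaces $R^2$ by $\sum_iD_i^2$ in the classical rate, up to a constant, once the number of passes exceeds $\ln n$ (Theorem 2).
3. A matching lower bound on oracle calls holds for all randomized methods with feasible output (Theorem 3).

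The table compares the orders of the bounds for smooth $f$, equal block diameters and accuracy $\varepsilon\le LR^2$. Here $\kappa=LR^2/\varepsilon$ and $\kappa'=L(\sum_iD_i)^2/\varepsilon\in[\kappa,n\kappa]$, and "log" is a logarithm of the initial error.

| Method | Gradients | Block oracle calls | Stored vectors |
|---|---|---|---|
| Frank-Wolfe | $\kappa$ | $n\kappa$ | $O(1)$ |
| Sliding [11] | $\sqrt\kappa$ | $n\kappa$ | $O(1)$ |
| Subset method [1] | $\kappa/\alpha^2$ | $n\kappa/\alpha$ | $n$ |
| Block method with line search [3] | $n\log+\kappa'$ | $n\log+\kappa'$ | $n$ |
| **Theorem 1** | $\sqrt\kappa$ | $n+\kappa'$ | $O(1)$ |

## 2 Problem statement

We consider
$$f(x)\to\min_{x\in\mathcal X},\qquad \mathcal X=\mathcal X_1+\dots+\mathcal X_n\subset\mathbb R^d,$$
with nonempty compact convex sets $\mathcal X_i$. Norms are Euclidean, $x^*$ is a minimizer, and $f^*=f(x^*)$. A *block oracle call* returns
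$$s_i(y)\in\operatorname*{argmin}_{s\in\mathcal X_i}\langle y,s\rangle,$$
with a fixed rule for ties. We write $S(y)=\sum_is_i(y)$, which minimizes $\langle y,\cdot\rangle$ over $\mathcal X$.

In the Beckmann model, $x$ is the vector of link flows and $f(x)=\sum_e\int_0^{x_e}\tau_e(z)\,dz$. The set $\mathcal X_i$ consists of the link flows that route the demand of origin $i$ along simple paths. For $y\ge0$, one call is one run of Dijkstra's algorithm.

We will use the inequality
$$\sum_i(\operatorname{diam}\mathcal X_i)^2\le(\operatorname{diam}\mathcal X)^2.\tag{2}$$
To see it, choose $w_i\in\mathcal X_i-\mathcal X_i$ of maximal length. Every sum $\sum_i\pm w_i$ lies in $\mathcal X-\mathcal X$, and its squared norm averages to $\sum_i\|w_i\|^2$ over the signs. For $n$ translates of one set, the two sides of (2) differ by a factor $n$.

### 2.1 Frank-Wolfe

**Algorithm 1** Frank-Wolfe

```
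x⁰ ∈ X
for k = 1, ..., K:
    xᵏ := ((k−1) xᵏ⁻¹ + 2 S(∇f(xᵏ⁻¹))) / (k+1)
```

For $L$-smooth convex $f$, the error after $nK$ calls is at most $2L(\operatorname{diam}\mathcal X)^2/(K+1)$ [22]. Only the total flow is stored. The method of [1] also needs the flow of each origin, because its step subtracts a part of that flow from the total.

## 3 Subset conditional gradient without stored blocks

**Assumption 1.** Numbers $D_i>0$ with $D_i\ge\operatorname{diam}\mathcal X_i$ are known. For sampling probabilities $p_i>0$, put
$$\Gamma^2=\sum_iD_i^2/p_i .$$
A number $R>0$ with $\operatorname{diam}\mathcal X\le R\le\Gamma$ is known.

Since $\Gamma\ge\sum_iD_i$, the choice $R=\sum_iD_i$ is always admissible. For $p_i\propto D_i$ we have $\Gamma=\sum_iD_i$.

**Assumption 2.** The function $f$ is convex on $\mathbb R^d$. For some $L>0$ and $\nu\in[0,1]$,
$$f(x')\le f(x)+\langle g,x'-x\rangle+\frac{L}{1+\nu}\|x'-x\|^{1+\nu}\qquad\forall x,x'\in\mathbb R^d,\ g\in\partial f(x).$$

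The case $\nu=1$ is $L$-smoothness. The case $\nu=0$ covers $(L/2)$-Lipschitz functions.

**Assumption 3.** A closed convex set $Y$ contains all subgradients of $f$. The oracles accept all costs in $Y$, and the projection $\Pi_Y$ is available.

In general one can take $Y=\mathbb R^d$. In the Beckmann model with power at least one, extend each $\tau_e$ by constants outside $[0,F]$, where $F$ is the total demand. The problem is unchanged, and Assumptions 2 and 3 hold with $\nu=1$, $L=\max_e\tau_e'(F)$ and $Y=\mathbb R^d_+$. Dijkstra's algorithm therefore never receives a negative cost.

### 3.1 The accelerated method

The method makes two independent kinds of oracle calls. *Steering* calls update a cost vector $y_t$ and may produce infeasible flows. *Loading* calls build the output and never affect the costs. Each block receives a prescribed number of loading calls, which makes the output feasible.

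The outer loop follows gradient sliding [17], and the splitting with a multiplier is in the spirit of [14]. Loading is a form of Maurey's empirical method. Sampling of this kind is used for aggregative problems in [19] and to save memory in [20].

Fix integers $N,m\ge1$ and a cost $y^\circ\in Y$. Set
$$T=mN,\quad W_t=\tfrac{t(t+1)}2,\quad W=W_T,\quad A_k=W_{km},\quad a_k=A_k-A_{k-1},\quad J_i=\lceil Tp_i\rceil,$$
$$L_1=L\,(RN^{-3/2})^{\nu-1},\quad L_2=L\,(\Gamma T^{-1/2})^{\nu-1},\quad\beta=2m^2L_1,\quad\Lambda=4L_2 .$$
Let $B$ be the ball of radius $R$ centered at $x_0=S(y^\circ)$.

**Algorithm 2** Accelerated subset conditional gradient

```
c_0 := q_0 := x_0;   h := 0;   x̂ := 0;   r_j := J_j for all j
for k = 1, ..., N:
    v_k := (A_{k−1} q_{k−1} + a_k c_{k−1}) / A_k
    take g_k ∈ ∂f(v_k);   c_k := 0
    for t = (k−1)m+1, ..., km:
        h   := h + t g_k;   y_t := Π_Y(h / W_t)
        u_t := Π_B(c_{k−1} − (a_k/β)(g_k − y_t))
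        draw i ~ p                                      (steering)
        z_t := x_0 + (s_i(y_t) − s_i(y°)) / p_i
        h   := h + Λ t (z_t − u_t);   c_k := c_k + t u_t / a_k
        for j = 1, ..., n:                              (loading)
            draw l ~ Binomial(r_j, t/(W − W_{t−1}));   r_j := r_j − l
            if l > 0:  x̂ := x̂ + (l/J_j) s_j(y_t)
    q_k := (A_{k−1} q_{k−1} + a_k c_k) / A_k
return x̂
```

The vector $s_i(y^\circ)$ is recomputed when needed, and old iterates are discarded. The binomial draws generate, in increasing order, $J_j$ independent times for block $j$, each equal to $t$ with probability $t/W$.

### 3.2 The reshuffled method

For $\nu=1$ there is a simpler option. Fix reference points $b_i$, either all zero or $b_i=s_i(y^\circ)$, and put $b=\sum_ib_i$.

**Algorithm 3** Reshuffled Frank-Wolfe

```
x := b
for k = 1, ..., K:
    A := n(k−1)/2;   draw a uniform permutation (i_1, ..., i_n)
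    for t = 1, ..., n:
        z := b + n (s_{i_t}(∇f(x)) − b_{i_t})
        x := x + (z − x)/(A + t)
    xᵏ := x
```

If $s_1,\dots,s_n$ are the oracle answers in pass $k$, then
$$x^k=\frac{(k-1)x^{k-1}+2\sum_is_i}{k+1}\in\mathcal X .$$
Thus Algorithm 3 is Algorithm 1 with the gradient refreshed after each block. A step makes one call if $b_i=0$, and two calls if $b_i=s_i(y^\circ)$ is recomputed.

## 4 Method convergence

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 returns $\hat x\in\mathcal X$ with*
$$\mathbb Ef(\hat x)-f^*\le\frac{5LR^{1+\nu}}{N^{(1+3\nu)/2}}+\frac{80L\Gamma^{1+\nu}}{T^{(1+\nu)/2}} .$$
*It uses $N$ subgradients, at most $3T+2n$ block oracle calls, $O(1)$ vectors in $\mathbb R^d$ and $O(n)$ scalars.*

*Proof.* Computing $x_0$ takes $n$ calls, steering takes $2T$, and loading takes at most $\sum_jJ_j\le T+n$. The output is a sum over $j$ of averages of $J_j$ points of $\mathcal X_j$, so it is feasible.

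Write
$$\varepsilon_1=LR^{1+\nu}N^{-(1+3\nu)/2}=L_1R^2/N^2,\qquad\varepsilon_2=L\Gamma^{1+\nu}T^{-(1+\nu)/2}=L_2\Gamma^2/T .$$

*Step 1: quadratic bounds.* We use the device of [18]. For $r>0$, concavity of $u\mapsto u^{(1+\nu)/2}$ gives
$$\rho^{1+\nu}\le\tfrac{1+\nu}2r^{\nu-1}\rho^2+\tfrac{1-\nu}2r^{1+\nu}\qquad(\rho\ge0).$$
Take $r_1=RN^{-3/2}$, $r_2=\Gamma T^{-1/2}$ and $\delta_j=\frac{1-\nu}2Lr_j^{1+\nu}$. Then $N\delta_1\le\varepsilon_1/2$ and $\delta_2\le\varepsilon_2/2$. For $j=1,2$, $g\in\partial f(x)$ and $g'\in\partial f(x')$,
$$\frac{\|g'-g\|^2}{2L_j}-\delta_j\le f(x')-f(x)-\langle g,x'-x\rangle\le\frac{L_j}2\|x'-x\|^2+\delta_j.\tag{3}$$
The right inequality follows from Assumption 2. For the left one, evaluate $f$ at $x'-(g'-g)/L_j$. Bound this value below by the linearization at $x$, and above by the right inequality centered at $x'$.

*Step 2: the outer loop.* Let $\ell_k(x)=f(v_k)+\langle g_k,x-v_k\rangle$. Since $a_k\le km^2$ and $A_k\ge k^2m^2/2$, we have $L_1a_k^2/A_k\le\beta$. Also $q_k-v_k=(a_k/A_k)(c_k-c_{k-1})$. Hence (3) and $\ell_k\le f$ give
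$$A_kf(q_k)\le A_{k-1}f(q_{k-1})+a_k\ell_k(c_k)+\frac\beta2\|c_k-c_{k-1}\|^2+A_k\delta_1 .$$
Since $x^*\in B$, the projection defining $u_t$ satisfies
$$\langle g_k-y_t,u_t-x^*\rangle\le\frac\beta{2a_k}\big(\|x^*-c_{k-1}\|^2-\|x^*-u_t\|^2-\|u_t-c_{k-1}\|^2\big).$$
Multiply by $t$ and sum over iteration $k$. The weights sum to $a_k$, so Jensen's inequality yields
$$a_k\langle g_k,c_k-x^*\rangle\le\sum_{t=(k-1)m+1}^{km}t\langle y_t,u_t-x^*\rangle+\frac\beta2\big(\|x^*-c_{k-1}\|^2-\|x^*-c_k\|^2-\|c_k-c_{k-1}\|^2\big).$$
Substitute $\ell_k(c_k)=\ell_k(x^*)+\langle g_k,c_k-x^*\rangle$ and sum over $k$. With $\lambda_k=a_k/W$ and $\beta R^2/(2W)\le2\varepsilon_1$, we obtain
$$f(q_N)\le\sum_k\lambda_k\ell_k(x^*)+\frac1W\sum_tt\langle y_t,u_t-x^*\rangle+\frac52\varepsilon_1.\tag{4}$$

*Step 3: the costs.* Put $d_t=z_t-u_t$ and $\bar z=\sum_ttz_t/W$. Then $\sum_ttd_t=W(\bar z-q_N)$. Let $k(\tau)$ be the iteration that contains step $\tau$, and define
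$$F_t(y)=\sum_{\tau\le t}\tau\Big(\langle d_\tau,y\rangle-\frac{\|y-g_{k(\tau)}\|^2}{2\Lambda}\Big),\qquad\Phi_t=\max_YF_t,\qquad\Phi_0=0 .$$
The function $F_t(y)-t\langle d_t,y\rangle$ is $(W_t/\Lambda)$-strongly concave and at most $F_{t-1}(y)$. Its maximizer over $Y$ is $y_t$. Thus, for $y\in Y$,
$$F_t(y)\le\Phi_{t-1}+t\langle d_t,y\rangle-\frac{W_t}{2\Lambda}\|y-y_t\|^2\le\Phi_{t-1}+t\langle d_t,y_t\rangle+\Lambda\|d_t\|^2 ,$$
where we used $t^2\le2W_t$. Summing gives, for every $y\in Y$ and every outcome of the draws,
$$\langle y,\bar z-q_N\rangle\le\frac1W\sum_tt\langle y_t,d_t\rangle+\frac1{8L_2}\sum_k\lambda_k\|y-g_k\|^2+\frac{4L_2}W\sum_t\|d_t\|^2.\tag{5}$$

*Step 4: moments.* Given the earlier steering draws, $z_t$ has mean $S(y_t)$, and $\|z_t-x_0\|^2$ has mean at most $\Gamma^2$. Since $\|u_t-x_0\|\le R\le\Gamma$,
$$\mathbb E\langle y_t,z_t-x^*\rangle\le0,\qquad\mathbb E\|d_t\|^2\le4\Gamma^2.\tag{6}$$
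Let $\bar x=\sum_ttS(y_t)/W$. The difference $\bar z-\bar x$ is a sum of martingale differences, so it has mean zero and
$$\mathbb E\|\bar z-\bar x\|^2\le\Gamma^2\sum_tt^2/W^2\le\frac{4\Gamma^2}{3T}.$$
Given all steering draws, $\hat x$ is a sum of independent terms. Its conditional mean is $\bar x$, and its conditional variance is at most $\sum_jD_j^2/J_j\le\Gamma^2/T$. Therefore
$$\mathbb E(\hat x-\bar z)=0,\qquad\mathbb E\|\hat x-\bar z\|^2\le\frac{7\Gamma^2}{3T}.\tag{7}$$

*Step 5: the output.* Choose $\hat y\in\partial f(\hat x)\subset Y$. Add (4), inequality (5) with $y=\hat y$, and the convexity bound $f(\hat x)\le f(q_N)+\langle\hat y,\hat x-q_N\rangle$. This gives
$$f(\hat x)\le\sum_k\lambda_k\Big(\ell_k(x^*)+\frac{\|\hat y-g_k\|^2}{8L_2}\Big)+\langle\hat y,\hat x-\bar z\rangle+\frac1W\sum_t\big(t\langle y_t,z_t-x^*\rangle+4L_2\|d_t\|^2\big)+\frac52\varepsilon_1 .$$

Fix $y^*\in\partial f(x^*)$ with $\langle y^*,x-x^*\rangle\ge0$ on $\mathcal X$. Use (3) and $\|\hat y-g_k\|^2\le4\|g_k-y^*\|^2+\frac43\|\hat y-y^*\|^2$ to get
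$$\ell_k(x^*)+\frac{\|\hat y-g_k\|^2}{8L_2}\le f^*+\delta_2+\frac{\|\hat y-y^*\|^2}{6L_2}.$$
Young's inequality gives
$$\langle\hat y,\hat x-\bar z\rangle\le\langle y^*,\hat x-\bar z\rangle+\frac{\|\hat y-y^*\|^2}{12L_2}+3L_2\|\hat x-\bar z\|^2 .$$
Because $\hat x$ is feasible, (3) also gives $\|\hat y-y^*\|^2\le2L_2(f(\hat x)-f^*+\delta_2)$.

Take expectations and use (6), (7) and $W\ge T^2/2$. The error $H=\mathbb Ef(\hat x)-f^*$ satisfies
$$H\le\delta_2+\tfrac12(H+\delta_2)+7\varepsilon_2+32\varepsilon_2+\tfrac52\varepsilon_1 .$$
Since $\delta_2\le\varepsilon_2/2$, we conclude that $H\le5\varepsilon_1+80\varepsilon_2$. □

**Comparison with (1).** Take $\nu=1$, $p_i=1/n$, $m=\alpha n$ and exact diameters. Theorem 1 and (2) give
$$\mathbb Ef(\hat x)-f^*\le\frac{5LR^2}{N^2}+\frac{80L\sum_iD_i^2}{\alpha N}\le\frac{85LR^2}{\alpha N}.$$
There is no condition on the initial error. For $n$ translates of one set, the second term equals $80LR^2/(\alpha nN)$.

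**Complexity.** Take $p_i\propto D_i$ and set
$$N=\big\lceil(10LR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}\big\rceil,\qquad T_0=(160L\Gamma^{1+\nu}/\varepsilon)^{2/(1+\nu)},\qquad m=\lceil T_0/N\rceil .$$
The expected error is then at most $\varepsilon$. Since $R\le\Gamma$, we have $N\le T_0+1$ and $T\le2T_0+1$. The number of oracle calls is therefore
$$O\Big(n+\Big(\sum_iD_i\Big)^2(L/\varepsilon)^{2/(1+\nu)}\Big).\tag{8}$$
The number $N$ of subgradients has the same order as for the fast gradient method with exact projections [18].

**Coupling constraints.** The convex problem of [10] is to minimize $\frac1n\sum_i\varphi_i(\omega_i)$ subject to $\frac1n\sum_iC_i\omega_i\le\bar v$. Its oracle minimizes $\varphi_i(\omega)+\langle\lambda,C_i\omega\rangle$. Suppose that each $\varphi_i$ is closed, convex and bounded on its compact domain. Suppose also that a Lagrange multiplier $\lambda^*$ exists and a number $\rho\ge\|\lambda^*\|+1$ is known. Apply Theorem 1 with $\nu=0$, $L=2\rho$ and
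$$\mathcal X_i=\tfrac1n\{(u,C_i\omega):\varphi_i(\omega)\le u\le\max_{\operatorname{dom}\varphi_i}\varphi_i\},\qquad f(u,v)=u+\rho\|(v-\bar v)_+\|,\qquad Y=\{(1,\lambda):\lambda\ge0\}.$$
Here $f^*$ is the optimal value of the constrained problem, and $f(u,v)\ge f^*+\|(v-\bar v)_+\|$ on $\mathcal X$. Let $\hat\omega_i$ be the average of the loading answers of block $i$. Then the expected excess cost and the expected constraint violation are both at most $\mathbb Ef(\hat x)-f^*$. For fixed $\rho$ and a known bound $D_i=O(1/n)$, the count (8) is $O(n+\varepsilon^{-2})$. The bound in [10] is $O(n\varepsilon^{-2/3}+\varepsilon^{-2})$.

**Theorem 2.** *Let Assumptions 2 and 3 hold with $\nu=1$, and put $V=\sum_i\max_{s\in\mathcal X_i}\|s-b_i\|^2$. For every $K\ge1$, Algorithm 3 gives $x^K\in\mathcal X$ with*
$$\mathbb Ef(x^K)-f^*\le\frac{192LV}{K+1}+\frac{5LV(1+\ln n)}{K(K+1)} .$$
*For $b_i=s_i(y^\circ)$, we have $V\le\sum_i(\operatorname{diam}\mathcal X_i)^2$.*

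Comparing a random order with a fixed optimal decomposition is standard in online allocation [21]. The difficulty is that the current gradient depends on which blocks remain in the pass. Steps 2 and 3 bound this bias in terms of the progress made during the same pass.

*Proof.* Normalize $f^*=0$ and fix a pass. Write $x_0,\dots,x_n$ for its iterates and $z_t$ for its targets. Put
$$y_t=\nabla f(x_{t-1}),\qquad\ell_t(x)=f(x_{t-1})+\langle y_t,x-x_{t-1}\rangle,\qquad\gamma_t=\mathbb E\ell_t(z_t).$$
Let $\mathcal F_{t-1}$ be generated by the earlier passes and $i_1,\dots,i_{t-1}$.

*Step 1: descent.* Since $i_t$ is uniform, $\mathbb E\|z_t-b\|^2\le nV$. Every iterate is a convex combination, with deterministic weights, of $b$ and earlier targets. Hence $\mathbb E\|z_t-x_{t-1}\|^2\le4nV$. For $G_t=(A+t)\mathbb Ef(x_t)$, smoothness gives
$$G_t\le G_{t-1}+\gamma_t+e_t,\qquad e_t=\frac{2LnV}{A+t}.\tag{9}$$

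Write $x^*=\sum_ix_i^*$ with $x_i^*\in\mathcal X_i$, and put $\xi_i=b+n(x_i^*-b_i)-x^*$. These vectors have mean zero and mean squared norm at most $nV$. Let $M_t$ be the mean of $\xi_{i_t},\dots,\xi_{i_n}$. Then $M_1=0$, $M_t=\mathbb E[\xi_{i_t}\mid\mathcal F_{t-1}]$, and $\mathbb E[M_t\mid\mathcal F_{r-1}]=M_r$ for $r\le t$. For $t\ge2$, the variance formula for sampling without replacement gives
$$\mathbb E\|M_t\|^2\le\frac{nV(t-1)}{(n-1)(n+1-t)}\le\mu_t^2,\qquad\text{where }\ \mu_t^2=\frac{Vt}{n+1-t}\quad(1\le t\le n).$$
Optimality of the oracle gives $\ell_t(z_t)\le\ell_t(x^*+\xi_{i_t})$. Therefore
$$\gamma_t\le\mathbb E\ell_t(x^*+M_t)\le\theta_t:=\mathbb E\langle y_t,M_t\rangle.\tag{10}$$

In the first pass $A=0$, and $\gamma_t\le\mathbb Ef(x^*+M_t)\le L\mu_t^2/2$ because $\mathbb EM_t=0$. Summing (9) yields
$$\mathbb Ef(x^1)\le\tfrac52LV(1+\ln n).\tag{11}$$
From now on $A>0$.

*Step 2: movement of the gradients.* Let $\tau\ge r$. The answer $s_{i_\tau}(y_\tau)$ is no better than $s_{i_\tau}(y_r)$ for the cost $y_r$. Moreover, $i_\tau$ and $i_r$ have the same law given $\mathcal F_{r-1}$. Thus $\mathbb E\ell_r(z_\tau)\ge\gamma_r$. Since $\ell_r$ is affine, for $t>r$,
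$$(A+t-1)\,\mathbb E\ell_r(x_{t-1})=G_{r-1}+\sum_{\tau=r}^{t-1}\mathbb E\ell_r(z_\tau)\ge G_{r-1}+(t-r)\gamma_r .$$
Smooth convex functions satisfy $\|y_t-y_r\|^2\le2L(f(x_{t-1})-\ell_r(x_{t-1}))$, which is (3) for $\nu=1$. Together with (9), this gives
$$\mathbb E\|y_t-y_r\|^2\le\frac{2L}A\Big(\sum_{\tau=r}^{t-1}(\gamma_\tau+e_\tau)-(t-r)\gamma_r\Big).$$
Put $P=\sum_\tau\max(\gamma_\tau,0)$, $e=\sum_\tau e_\tau$ and $Z=\sum_\tau|\gamma_\tau|+e$. The bracket is at most $P+e+(t-1)\max(-\gamma_r,0)$. Averaging over $r<t$ gives
$$\frac1{t-1}\sum_{r<t}\mathbb E\|y_t-y_r\|^2\le\zeta^2,\qquad\zeta=\sqrt{2LZ/A}.\tag{12}$$

*Step 3: the bias.* The martingale property gives $\theta_t-\theta_r=\mathbb E\langle y_t-y_r,M_t\rangle$ for $r<t$. Let $\bar\theta_t$ be the mean of $\theta_1,\dots,\theta_t$. By (12) and Cauchy–Schwarz,
$$\theta_t\le\bar\theta_{t-1}+\zeta\mu_t,\qquad\text{so}\qquad\bar\theta_t\le\bar\theta_{t-1}+\zeta\mu_t/t\qquad(t\ge2).$$
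Since $\theta_1=0$, it follows that $\theta_t\le\zeta(\mu_t+\sum_{\tau<t}\mu_\tau/\tau)$ for all $t$. This bound is nonnegative, so (10) implies
$$P\le\zeta n\sum_{\tau=1}^n\frac{\mu_\tau}\tau=\zeta n\sqrt V\sum_{\tau=1}^n\frac1{\sqrt{\tau(n+1-\tau)}}\le\pi\zeta n\sqrt V .$$
In the last step, the summand is convex in $\tau$, so the sum is at most its integral over $(0,n+1)$, which equals $\pi$.

Now use $e\le2n^2LV/A$ and $2a\sqrt Z-Z\le a^2$:
$$\sum_t(\gamma_t+e_t)=2P-Z+2e\le2\pi n\sqrt{2LV/A}\,\sqrt Z-Z+2e\le\frac{(2\pi^2+4)n^2LV}A\le\frac{24n^2LV}A .$$

*Step 4: summing over passes.* Let $\Delta_k=\mathbb Ef(x^k)$. For $k\ge2$, summing (9) with $A=n(k-1)/2$ gives
$$(k+1)\Delta_k\le(k-1)\Delta_{k-1}+\frac{96LV}{k-1}.$$
Multiply by $k$, use $k/(k-1)\le2$, and telescope:
$$K(K+1)\Delta_K\le2\Delta_1+192LV(K-1).$$
The claim follows from (11). □

## 5 Lower bound

The count (8) is optimal among dimension-independent bounds. The proof is a block version of the simplex argument of [22, 23].

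**Theorem 3.** *Fix $\nu\in[0,1]$, $L>0$, $D_i>0$, $R\ge(\sum_iD_i^2)^{1/2}$ and $T\ge1$, and let $d=2nT$. Consider a randomized method that knows $f$, accesses the sets only through their oracles, and makes at most $T$ calls. Suppose its output is almost surely feasible on every instance with these diameter bounds. Then $T\ge n$, and on some such instance satisfying Assumption 2, almost surely*
$$f(\hat x)-f^*\ge\frac L{16}\Big(\frac{\sum_iD_i}{\sqrt T}\Big)^{1+\nu}.$$

*Proof.* Give each block its own $2T$ coordinates. Let $\mathcal X_i$ be the standard simplex in these coordinates, scaled by $D_i/\sqrt2$. The oracle returns the minimizing vertex of smallest index. Let $x^*$ be the sum of the barycenters and take
$$f(x)=\frac L{2(1+\nu)}\|x-x^*\|^{1+\nu}.$$
Assumption 2 holds because the subgradients of $\|x\|^{1+\nu}/(1+\nu)$ are $\nu$-Hölder with constant at most $2$.

Replacing each simplex by a nonempty face, with the same rule for ties, gives finitely many admissible instances. For almost every random seed, the output is feasible on all of them. Fix such a seed, and let $U_i$ be the set of vertices returned for block $i$ on the original instance. Replacing $\mathcal X_i$ by a face that contains $U_i$ changes no answer, and hence does not change the output.

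If some $U_i$ were empty, two different vertices of $\mathcal X_i$ would give disjoint feasible sets with the same output. So every $U_i$ is nonempty, which gives $T\ge n$. The same argument shows that $\hat x\in\sum_i\operatorname{conv}U_i$. Since $\sum_i|U_i|\le T$, Cauchy–Schwarz gives
$$\|\hat x-x^*\|^2\ge\sum_i\frac{D_i^2}2\Big(\frac1{|U_i|}-\frac1{2T}\Big)\ge\sum_i\frac{D_i^2}{4|U_i|}\ge\frac{(\sum_iD_i)^2}{4T}.$$
Substituting into $f$ proves the claim. □

## 6 Conclusion

For convex objectives satisfying Assumption 2, the oracle savings of subset methods do not require stored blocks. They are also compatible with exact feasibility and an accelerated number of gradients.

The guarantees hold in expectation and in the Euclidean norm, and both methods may evaluate gradients outside $\mathcal X$. Algorithm 2 needs its constants and horizon in advance, and its steering calls are sequential. Algorithm 3 needs no parameters but evaluates a gradient at every step. The absolute constants are large, and no experiments were run.
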